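# A Simple Analysis of Robust Online Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In online correlation clustering, points arrive with pairwise similarity labels and must be clustered on arrival so that few labels are violated. Lattanzi, Moseley, Vassilvitskii, Wang and Zhou showed that the Pivot algorithm is $O(1/\epsilon)$-competitive if it first sees a random $\epsilon$-fraction of the $n$ points. They also proved a ratio of $O(\epsilon/(\epsilon-\alpha)^2)$ when an adversary chooses $\alpha n$ points of the sample. We give one short, self-contained proof of both results. It adds a single observation to the classical analysis of Pivot: writing a vertex of a bad triangle over an entry of the sample cannot stop Pivot from paying for that triangle. The resulting ratio, $3(1-\alpha)/(\epsilon-\alpha)$, is optimal up to a constant factor for all $\alpha<\epsilon$.

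## 1 Introduction

Clustering often has to be done before all of the data is available. In correlation clustering [Bansal et al., 2004], each pair of vertices is labeled positive or negative, and we seek a partition that contradicts as few labels as possible. If the vertices arrive in random order, the Pivot algorithm of Ailon et al. [2008] is 3-competitive. If an adversary picks the order, every algorithm has ratio $\Omega(n)$ [Mathieu et al., 2010]. The obstacle appears with the first positive edge, which might lie inside a large clique or be the only link between two.

Lattanzi et al. [2021] showed that a random sample removes this obstacle. Their main result is that Pivot is $O(1/\epsilon)$-competitive when it starts from $\epsilon n$ random vertices (their Theorem 1). It remains $O(\epsilon/(\epsilon-\alpha)^2)$-competitive when $\alpha n$ of these vertices are adversarial (their Theorem 4).

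Their proof splits the cost into two parts. The first is bounded by the random-order guarantee. For the second, they bound the number of bad triangles in terms of positive degrees, and prove a tail bound on the degrees that remain after the sample is processed. With corruptions, they cut the sample at an intermediate point, estimate the conditional distribution of each arrival from both sides, and redo both parts. Can the whole run be analyzed at once, with or without corruptions? We show that it can.

**Our Contributions.** Let $p=(\epsilon-\alpha)/(1-\alpha)$, the probability that an uncorrupted vertex is sampled. We prove that Pivot is $3/p$-competitive.

The classical proof rests on the fact that, when Pivot pays for a bad triangle, each of its vertices is responsible with probability $1/3$. We show that with a sample this probability is at least $p/3$, *even when the adversarial arrivals are included*. The proof changes one entry of the sample. It needs no split of the cost, no degree or tail bounds, and no separate argument for corruptions. We also reprove the classical part, so no outside result is used.

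The bound implies both theorems above, and it improves the second when $\epsilon-\alpha$ is much smaller than $\epsilon$.

**Additional related work.** The charging argument in Section 3 is due to Ailon et al. [2008]. Lattanzi et al. [2021] state it for non-uniform orders in their Lemma 4. In their Lemma 6 they verify its hypothesis for the first $(\epsilon-\alpha)n/2$ arrivals. The new step here is our Lemma 2, which lets us verify it for the entire run. Our lower bound is their argument, built on the instance of Mathieu et al. [2010], with a union bound that covers all $\alpha<\epsilon$.

Online algorithms with a sample were studied by Kaplan et al. [2020] for the secretary problem. For a class of integer programs that includes set cover, Gupta et al. [2024] reduce this model to the random-order model at a loss of $1/\epsilon$. They charge unsampled requests to sampled ones using monotonicity and symmetry, and our Lemma 2 is in the same spirit. Hebbar et al. [2026] treat covering and network design problems in a different corruption model, where the adversary acts after the sample is drawn. Davies et al. [2026] use a sample and a different algorithm for $\ell_p$-norm correlation clustering. We know of no earlier proofs of the two theorems other than the original ones.

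## 2 Semi-Online Model and the Pivot Algorithm

The model and algorithm are those of Lattanzi et al. [2021].

**Definition 1** (Correlation Clustering). *Let $G=(V,E)$ be a complete graph on $n$ vertices, with each edge labeled positive or negative. A partition of $V$ into clusters disagrees on a positive edge if it separates the endpoints, and on a negative edge if it does not. The cost of the partition is the number of edges on which it disagrees.*

**Definition 2** (Semi-Online Correlation Clustering). *In an offline phase, the algorithm sees $G[S]$ for a sample $S\subseteq V$. In an online phase, the other vertices arrive in adversarial order. Each reveals its edges to the vertices already seen, and must be placed irrevocably in an existing cluster or a new one.*

Write ALG for the cost of the algorithm on all of $G$, and OPT for the minimum cost. An algorithm is *$c$-competitive in expectation* if $\mathbb E[\mathrm{ALG}]\le c\cdot\mathrm{OPT}$ on every instance.

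**Pivot algorithm**

1. Scan the vertices in a given order, starting with no clusters.
2. On reaching an unclustered vertex $w$, declare it a *pivot*. Form a cluster from $w$ and all unclustered vertices that have a positive edge to $w$.

**Semi-Online Pivot**

1. Draw a uniformly random ordering $\sigma$ of $S$.
2. Run Pivot on $\sigma$, followed by $V\setminus S$ in order of arrival.

To implement this online, assign each arriving vertex to the earliest pivot to which it has a positive edge, and make it a pivot if there is none. In the analysis, a vertex counts as clustered as soon as a pivot claims it, whether or not it has arrived.

The arrival order may be any function of $\sigma$, so the adversary may see all of the algorithm's random choices. If the adversary has random coins of its own, we condition on them.

## 3 Warm-Up: Pivoting in Any Random Order

This section presents the argument of Ailon et al. [2008]. The order scanned by Pivot may have any distribution.

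### 3.1 Pivot Preliminaries

**Definition 3** (Bad Triangle). *Three vertices form a bad triangle if exactly two of the edges among them are positive. The set of bad triangles is $T$.*

Every partition disagrees on some edge of each bad triangle, since respecting both positive edges puts the negative edge inside a cluster.

**Definition 4** (Hit Triangle). *Fix an order of $V$ and $t\in T$. The leader of $t$ is its earliest vertex, and the prefix of $t$ is the sequence of all vertices before the leader. We say that $t$ is hit if its three vertices are still unclustered after Pivot scans this prefix.*

Let $H_t$ be the event that $t$ is hit, and let $H_{t,w}$ be the event that $t$ is hit and its leader is $w$.

### 3.2 Bounding the Cost of Pivot

**Lemma 1.** *Let $\gamma>0$. If $\mathbb P(H_{t,w})\ge\gamma\,\mathbb P(H_t)$ for all $t\in T$ and $w\in t$, then $\mathbb E[\mathrm{ALG}]\le \mathrm{OPT}/\gamma$.*

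*Proof.* Fix an edge $uv$, and let $z$ be the pivot of the first cluster that contains $u$ or $v$. If $z\in\{u,v\}$, then Pivot respects $uv$. Otherwise at least one of $zu,zv$ is positive, and $u,v$ share a cluster exactly when both are. In that case Pivot disagrees on $uv$ exactly when $uvz$ is bad.

For a bad triangle $uvw$, the vertex $w$ has a positive edge to $u$ or $v$, so $H_{uvw,w}$ is precisely the event $z=w$. Hence

$$\mathbb P(\text{Pivot disagrees on }uv)=\sum_{w:\,uvw\in T}\mathbb P(H_{uvw,w}).\tag{1}$$

Summing over all edges gives $\mathbb E[\mathrm{ALG}]=\sum_{t\in T}\mathbb P(H_t)$. Let $E^*$ be the set of edges on which an optimal partition disagrees. Every bad triangle contains an edge of $E^*$, and the sum in (1) is at most 1. Therefore

$$\mathbb E[\mathrm{ALG}]\le\sum_{uv\in E^*}\ \sum_{w:\,uvw\in T}\mathbb P(H_{uvw})\le\frac1\gamma\sum_{uv\in E^*}\ \sum_{w:\,uvw\in T}\mathbb P(H_{uvw,w})\le\frac{\mathrm{OPT}}{\gamma}.\qquad\square$$

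## 4 Random Sample with or without Corruptions

Let $0\le\alpha<\epsilon\le1$, with $\alpha n$ and $\epsilon n$ integers. The sample is generated as follows, and $\alpha=0$ gives a uniformly random sample.

**$\epsilon$-Random Sample with $\alpha$-Corruption**

1. The adversary fixes $G$ and a set $A$ of $\alpha n$ vertices.
2. A set $R\subseteq V\setminus A$ of size $(\epsilon-\alpha)n$ is drawn uniformly at random.
3. The sample is $S=A\cup R$. The algorithm is not told which vertices lie in $A$.

Every vertex belongs to $S$ with probability at least $p=\frac{\epsilon-\alpha}{1-\alpha}$.

**Theorem 1.** *Semi-online Pivot is $3/p$-competitive in expectation.*

For $\alpha=0$ the ratio is $3/\epsilon$. In general,

$$\frac3p\le\frac{3}{\epsilon-\alpha}\le\frac{3\epsilon}{(\epsilon-\alpha)^2}.$$

Thus Theorem 1 contains Theorems 1 and 4 of Lattanzi et al. [2021]. Before proving it, we record that only the constant can be improved. The upper bound does not depend on this.

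**Theorem 2.** *Every algorithm in this model has competitive ratio at least $\lfloor 1/(4p)\rfloor-1$.*

*Proof.* We may assume $k=\lfloor1/(4p)\rfloor\ge2$. Since $p\,|V\setminus A|=|R|\ge1$, we can choose a set $L\subseteq V\setminus A$ of size $2k$. Fix distinct $u,v\in L$, which arrive first if they are not sampled. In $G_1$, the positive edges form a clique on $L$. In $G_2$, they form two disjoint $k$-cliques on $L$, joined by the edge $uv$. The optimal costs are 0 and 1.

An algorithm with finite ratio puts $u$ and $v$ together on $G_1$ with probability 1. The sample misses $L$ with probability at least $1-2kp\ge1/2$. On this event the two inputs look the same through the arrival of $u$ and $v$, so the algorithm also puts them together on $G_2$. Each of the other $2k-2$ vertices of $L$ then has a disagreement with $u$ or $v$. The expected cost on $G_2$ is therefore at least $k-1$. $\square$

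**Proof Overview of Theorem 1:** Fix $t\in T$ and $w\in t$. We show that sampling $w$ does not make $t$ less likely to be hit. Once $w$ is sampled, symmetry makes it the leader at least a third of the time. Lemma 1 then applies with $\gamma=p/3$.

### 4.1 Moving $w$ into the Sample

**Lemma 2.** $\mathbb P(H_t\mid w\in S)\ge\mathbb P(H_t)$.

*Proof.* This is trivial if $w$ is always sampled. Otherwise $w\notin A$, and it suffices to show that $\mathbb P(H_t\mid w\in S)\ge\mathbb P(H_t\mid w\notin S)$.

Draw $\sigma$ conditioned on $w\notin S$. Pick $x\in R$ uniformly, and let $\sigma'$ be $\sigma$ with $w$ written in place of $x$. The set $R\setminus\{x\}$ is a uniform subset of $V\setminus(A\cup\{w\})$ of size $|R|-1$, and given $R$ and $x$, the entries of $\sigma'$ are in uniform order. So $\sigma'$ has the distribution of the ordered sample conditioned on $w\in S$.

Extend each of $\sigma$ and $\sigma'$ by the adversary's arrival order for it. In the first order, let $i\le|S|$ be the position of $x$, and let $j$ be the position of the leader of $t$. The two orders agree before position $i$, and the second has $w\in t$ at position $i$. Hence the leader of $t$ in the second order is at position $\min(i,j)$, and the new prefix of $t$ is an initial segment of the old one.

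If the old prefix leaves all of $t$ unclustered, then so does any initial segment of it. Thus whenever $t$ is hit in the first order, it is hit in the second. $\square$

### 4.2 Making $w$ the Leader

*Proof of Theorem 1.* Condition on any sample $S$ that contains $w$, and on the position in $\sigma$ of every vertex of $S\setminus t$. The leader of $t$ occupies the first remaining position. So the conditioning fixes the prefix of $t$, and with it whether $t$ is hit.

The at most three vertices of $S\cap t$ fill the remaining positions in uniform order, so $w$ is the leader with probability at least $1/3$. Averaging gives $\mathbb P(H_{t,w}\mid w\in S)\ge\frac13\,\mathbb P(H_t\mid w\in S)$. By Lemma 2,

$$\mathbb P(H_{t,w})\ \ge\ \mathbb P(w\in S)\cdot\frac13\,\mathbb P(H_t\mid w\in S)\ \ge\ \frac p3\,\mathbb P(H_t).$$

Lemma 1 now gives $\mathbb E[\mathrm{ALG}]\le\frac3p\,\mathrm{OPT}$. $\square$

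## 5 Conclusion

The guarantees for semi-online Pivot follow from the classical triangle charging and one substitution in the sample. The factor 3 counts the vertices of a triangle, and the factor $1/p$ pays for having one specified vertex sampled. The substitution can only shorten the prefix of the triangle, whichever vertices that prefix contains. This is why neither the corruptions nor the adversarial arrivals need an analysis of their own.
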